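\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{myalgorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\dP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\oa}{o_\alpha(1)}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\tr}{tr}

\title{Repetita Non Semper Iuvant:\\ When Multi-Pass Training Beats the Information Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods that process each sample twice in a row, with two different step sizes, learn Gaussian multi-index models at a rate set by the generative exponent. Ordinary multi-epoch training has been expected to enjoy the same gain. We show that in general it does not. We consider symmetric targets of information exponent $\ell\ge4$ in dimension $d$, spherical training on the correlation loss, and a class of activations that includes softplus, sigmoid, tanh and GELU. The outcome is decided by one number $\Theta$, a product of the second Hermite coefficients of $y^2$ and of $(\sigma')^2$, which does not depend on the sample size. If $\Theta>1$, gradient flow on the empirical risk achieves weak recovery from $O(d)$ samples. If $\Theta<1$, it stays at chance level forever, for every sample size from a large multiple of $d$ up to $d^{\ell-1}/\mathrm{polylog}(d)$. The exponent $\ell-1$ is tight, and it is the exponent of a single pass. The lower bound extends to SGD with batch size one and polynomially many epochs, and for weakly curved activations to every step size schedule of order at most $1/d$. In particular, for a fixed activation and every $K$, there is a noiseless target that Extragradient learns in $O(d\log^2d)$ steps and that multi-pass SGD cannot learn in $d^K$ steps.
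\end{abstract}

\section{Introduction}

For Gaussian single-index models, the cost of one-pass stochastic gradient descent (SGD) is well understood. A target of information exponent $\ell>2$ takes about $d^{\ell-1}$ samples \cite{BGJ}. Algorithms that may transform the labels are instead limited by the generative exponent $\ell^\star$ \cite{DPLB}, which is often $1$ or $2$ even when $\ell$ is large.

Arnaboldi, Dandi, Krzakala, Pesce and Stephan \cite{ADKPS} and Lee, Oko, Suzuki and Wu \cite{LOSW}, following \cite{DTAPZK}, found that reusing data produces such transformations automatically. A first gradient step leaves a trace of the label in the weights, and a second step on the same sample reads that trace through the nonlinearity. Targets with $\ell^\star\le2$ are then learned in nearly linear time.

The algorithms in \cite{ADKPS,LOSW} revisit a sample immediately, and they keep only a small part of the displacement used to read the label. They were proposed as tractable stand-ins for the usual practice of running plain SGD for several epochs. The authors of \cite{ADKPS} state the expectation that the gain persists in that setting (see their Section~3.2 and their conclusions). For $\ell^\star=1$, where finitely many passes suffice, this is supported by \cite{DTAPZK}. Symmetric targets need a diverging training time, and the following question has remained open:
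\begin{center}
\textit{Do ordinary epochs free SGD from the information exponent?}
\end{center}

We show that the answer depends on a threshold, and not on an exponent. Over many epochs a neuron overfits the training set. Overfitting creates the nonlinear signal identified in \cite{ADKPS}, but it also holds the neuron near an uninformative local optimum. With $n$ samples, both effects have size $\sqrt{d/n}$. Their ratio is therefore a constant $\Theta$, which neither more data nor more epochs can change. When $\Theta<1$, the neuron escapes only when the population gradient is strong enough to pull it out, and this requires as many samples as a single pass.

\section{Setting and Main Contributions}

We observe $n$ independent pairs $(z_i,y_i)$, where $z\sim\mathcal N(0,I_d)$ and the law of $y$ depends on $z$ only through $x=W^\star z\in\R^k$. The matrix $W^\star$ has orthonormal rows, and the law of $(x,y)$ does not depend on $d$. Labels may be deterministic or noisy. Throughout, $n$ is at most polynomial in $d$, $u\sim\mathcal N(0,1)$, and ``with high probability'' means with probability tending to one as $d\to\infty$.

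\begin{assumption}\label{as:target}
The pairs $(x,y)$ and $(-x,y)$ have the same law, $|y|\le B$, and $\E y^2=1$. For an even integer $\ell\ge4$, we have $\E[y\,q(x)]=0$ for every polynomial $q$ of degree less than $\ell$.
\end{assumption}

Thus the labels are centered, and the largest admissible $\ell$ is the information exponent. The case $\ell=2$ needs no repetition.

\begin{assumption}\label{as:act}
The activation $\sigma$ is real analytic, with $\sigma(0)=0$, $|\sigma'|,|\sigma''|,|\sigma'''|\le B$ and $\E\,\sigma'(u)^2=1$. Its curvature $\chi:=\E\,\sigma''(u)^2$ lies in $(0,1)$.
\end{assumption}

The normalizations of $y$ and $\sigma$ only rescale the step size, and we apply them tacitly in examples. The substantive condition is $\E\sigma''^2<\E\sigma'^2$.

\paragraph{Training algorithm --}
As in the theorems of \cite{ADKPS}, we use the correlation loss $1-y\hat y$, spherical updates, and second-layer weights fixed to $\pm1$. The neurons of a two-layer network then evolve separately, so we follow one of them and absorb its sign in $y$.

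\begin{myalgorithm}[Multi-pass SGD]\label{alg}
Draw $w_0$ uniformly on $\mathbb S^{d-1}$. At step $t$, draw $i$ uniformly from $[n]$, independently of the past, and set
\[
w_{t+1}=\frac{U_t}{|U_t|},\qquad U_t=w_t+\gamma_t\,y_i\,\sigma'(z_i\cdot w_t)\,(I-w_tw_t^\top)z_i .
\]
The step sizes $\gamma_t\ge0$ are deterministic.
\end{myalgorithm}

As the step size vanishes, epochs taken in any order converge, after a change of time, to the gradient flow
\begin{equation}\label{eq:flow}
\dot w_t=(I-w_tw_t^\top)\nabla H(w_t),\qquad H(w)=\frac1{\sqrt{nd}}\sum_{i=1}^ny_i\,\sigma(z_i\cdot w).
\end{equation}
We write $m_t=|W^\star w_t|$ for the overlap. It is of order $d^{-1/2}$ at initialization, and \emph{weak recovery} means that it reaches a positive constant.

\paragraph{From exponents to a threshold --}
The following quantity governs our results.
\begin{definition}[Repetition number]
Let
\[
\Gamma=\E\big[y^2(xx^\top-I_k)\big],\qquad \beta=\E[u\,\sigma'(u)\sigma''(u)]=\tfrac12\E\big[\sigma'(u)^2(u^2-1)\big].
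\]
The repetition number is $\Theta=\lambda_{\max}(\beta\Gamma)$. We also write $\Gamma_+=\max(0,\lambda_{\max}(\Gamma))$.
\end{definition}
If $\Gamma\ne0$, the generative exponent equals $2$, and so does its polynomial version from \cite{ADKPS}. Extragradient can exploit any nonzero value of $\beta\Gamma$. We will see that plain training needs $\Theta$ to exceed one.

\paragraph{Earlier work on data reuse --}
Tsiolis, Mousavi-Hosseini and Erdogdu \cite{TME} showed that consecutive reuse reverts to the information exponent when the inner step is too small. They also point out a puzzle: the known guarantees for full-batch gradient flow, such as the bound of roughly $d^\ell$ samples in \cite{BBSS}, still involve the information exponent. We show that this dependence is real.

For $\ell=2$, Kova\v cevi\'c et al.\ \cite{KJWSM} proved that full-batch training can remove the logarithmic factor of online SGD. In the proportional regime, dynamical mean-field theory describes multi-pass SGD \cite{FW}, and an instability of the Hessian has been used to locate sample thresholds for gradient descent \cite{SBCKUZ,MW}. The lower bounds of \cite{BGJ,BS} concern fresh samples. To our knowledge, no lower bound of order $d^{\ell-1}$ was known for training on a fixed dataset over many epochs.

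\subsection*{Summary of Main Results}
\begin{itemize}[noitemsep,leftmargin=1em]
\item We prove that gradient flow has a phase transition at $\Theta=1$. Above it, $O(d)$ samples give weak recovery. Below it, the flow fails at all times for $d\ll n\le d^{\ell-1}/\mathrm{polylog}(d)$, and this range is tight.
\item We extend the lower bound to multi-pass SGD with non-vanishing step sizes.
\item We disprove the expectation of \cite{ADKPS}: the gap between Extragradient and multi-pass SGD can exceed any given power of $d$.
\item We show that with sigmoid or tanh activations, every symmetric target lies below the threshold.
\end{itemize}

\section{Single-Index Model}
\subsection{Main results}

Let $k=1$, so that $\Theta=\beta\Gamma$.

\begin{theorem}[Gradient flow]\label{thm:flow}
Suppose that Assumptions \ref{as:target} and \ref{as:act} hold. There is a constant $\alpha_0$ such that the flow \eqref{eq:flow} satisfies each of the following with high probability.
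\begin{enumerate}[label=(\roman*),noitemsep]
\item If $\Theta>1$ and $n=\lceil\alpha d\rceil$ for a fixed $\alpha\ge\alpha_0$, then $\lim_{t\to\infty}m_t\ge c(\alpha)>0$.
\item If $\Theta<1$ and $\alpha_0d\le n\le d^{\ell-1}/\log^{2\ell}d$, then $\sup_{t\ge0}m_t\le(\log d)/\sqrt d$.
\item If $\E[y\He_\ell(x)]\,\E[\sigma(u)\He_\ell(u)]>0$ and $n\ge d^{\ell-1}\log^{2\ell+2}d$, then $\sup_{t\ge0}m_t\ge c>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Multi-pass SGD]\label{thm:sgd}
Suppose that Assumptions \ref{as:target} and \ref{as:act} hold, and fix $K\ge1$ and $\epsilon\in(0,1/2)$. There are positive constants $\alpha_0,T_0,T_1$, and a positive constant $\chi_0$ depending only on $B$, with the following property. Let $\alpha_0d\le n\le d^{\ell-1-\epsilon}$ and $\gamma_t\le K/d$, and assume one of these conditions:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\Theta<1$, and $\gamma_t\le T_0/\sqrt{nd}$ for all $t$;
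\item $\chi(1+\Gamma_+)<1$, and $\gamma_t\ge T_1/\sqrt{nd}$ for all $t$;
\item $\chi\le\chi_0$, with no further restriction on the target or the schedule.
\end{enumerate}
Then, with high probability, Algorithm \ref{alg} satisfies $\max_{t\le d^K}m_t\le d^{-1/2+\epsilon}$.
\end{theorem}

In both theorems, the constants $\alpha_0,T_0,T_1$ depend on the target only through $B$, $\ell$ and the margin in the strict inequality that is assumed. This uniformity lets us cover the range $n<\alpha_0d$ as well, for suitable targets.

\begin{corollary}[Separation]\label{cor:sep}
Let $\sigma$ satisfy Assumption \ref{as:act} with $B\ge2$, and let $K\ge1$. There is an even function $h^\star$ with three values such that $y=h^\star(x)$ has polynomial generative exponent $2$ and the following holds. For every $n\le d^K$ and every schedule $\gamma_t\le K/d$ covered by (a), (b) or (c), Algorithm \ref{alg} satisfies $\max_{t\le d^K}m_t\le d^{-1/5}$ with high probability.
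\end{corollary}

Take $\sigma=\mathrm{softplus}(\cdot+b)$, with $b$ larger than an absolute constant. Then (c) holds, so every schedule $\gamma_t\le K/d$ fails for $d^K$ steps. For almost every such $b$, the same activation and target satisfy the hypotheses of the single-index theorem of \cite{ADKPS}. Extragradient with a suitable inner step therefore achieves weak recovery in $O(d\log^2d)$ steps, with probability bounded away from zero.

\paragraph{Proof Sketch --}
On the equator $\{W^\star w=0\}$, the labels are independent of the preactivations, and $H$ resembles a spherical spin glass in an external field. The condition $\chi<1$ is the one under which such a landscape is topologically trivial \cite{FLD,BCNS,HS}. We prove a version of this for the empirical risk, uniformly in $n/d\ge\alpha_0$.

At every approximate critical point that training can reach, the Hessian along the equator is negative definite. Its Schur complement in the teacher direction is close to $\Theta-1$. If $\Theta>1$, these points are saddles and the flow must end elsewhere.

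If $\Theta<1$, we compare training with a copy confined to the equator. The copy does not see the signs of the $x_i$, so the force pushing it off the equator is of order $d^{-1/2}$. The two trajectories contract towards each other, which prevents this force from accumulating over time.

Two ideas in this argument come from elsewhere. Huang and Sellke \cite{HS} use approximate critical points to control dynamics in trivial spin glasses, and Chen, Chi, Fan and Ma \cite{CCFM} use auxiliary trajectories independent of the signs in phase retrieval.

\subsection{Discussion}

\paragraph{Why Extragradient is different --}
Extragradient with inner step $\rho_0/d$ and outer step $\gamma$ has a drift $\gamma(\rho_0\Theta+O(\rho_0^2))m$ near the equator. The normalization opposes it with a force of order $\gamma^2d\,m$. The user controls both the sign of $\rho_0$ and the ratio of the two forces. In plain SGD, the updates that store the labels are also the ones that move the weights, so this freedom is lost.

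\paragraph{Scope of the results --}
The two-sided criterion is proved for gradient flow. For non-vanishing steps we prove the lower bound only, with sampling with replacement. For a general activation and a target satisfying both (a) and (b), a window of constant step sizes of bounded ratio $T_1/T_0$ remains open; case (c) closes it. We do not treat ReLU, unbounded labels, or interacting neurons under the square loss. Outside Corollary \ref{cor:sep}, we make no claim about $n<\alpha_0d$.

\subsection{Illustrations}
The computations are in Appendix \ref{app:act}.
\begin{itemize}[noitemsep,leftmargin=1em]
\item \textbf{Sigmoid and tanh --} Here $-1/2<\beta<0$. Since $\Gamma\ge-1$, we have $\Theta<1/2$ for every target. This persists under a small bias.
\item \textbf{GELU --} Here $\beta=1/(2+\pi\sqrt3)$, so the transition is at $\E[y^2x^2]=3+\pi\sqrt3\approx8.44$. Labels supported on $|x|\ge3$ lie above it. Labels supported on $|x|\le1$ lie below it. Both families have generative exponent $2$.
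\item \textbf{Label noise --} Adding independent, bounded, centered noise of variance $v$ divides $\Theta$ by $1+v$. A constant amount of noise therefore moves any target below the threshold, although $\Gamma$ remains nonzero if it was nonzero.
\end{itemize}

\section{Multi-Index Model}

For general $k$, the Schur complement is the matrix $\beta\Gamma-I_k$, and the same criterion applies.

\begin{theorem}\label{thm:multi}
Parts (i) and (ii) of Theorem \ref{thm:flow}, and Theorem \ref{thm:sgd}, hold for every fixed $k$, with constants that may also depend on $k$.
\end{theorem}

For example, $y\propto\tanh(x_1x_2x_3x_4)$ has $\ell=4$, and $\Gamma$ is a positive multiple of the identity. Every direction has generative exponent $2$. A sigmoid neuron with a small bias, trained by gradient flow on $d\ll n\le d^3/\log^8d$ samples, nevertheless learns none of them. Below the threshold no first direction is found, so the hierarchical mechanism described in \cite{ADKPS} has nothing to start from.

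\section{Conclusions}

In the setting where data repetition was shown to reach the generative exponent, ordinary epochs do not reach it in general. Once the dataset is a large multiple of the dimension, the benefit of epochs on a symmetric target is decided by the squared label alone, and it appears only when that signal exceeds a fixed threshold. The main open case is $\chi>1$, where we expect a glassy landscape and our contraction argument does not apply.

\appendix

\section{Theoretical framework}

We work with general $k$ and write $\alpha=n/d\ge\alpha_0$. Constants $C,c>0$ never depend on $d$ or $\alpha$. The symbol $\oa$ denotes a quantity that is smaller than any prescribed constant once $\alpha_0$ and $d$ are large. An event is \emph{negligible} if, for each $L$, it has probability at most $e^{-Ld}$ once $\alpha_0$ and $d$ are large.

Let $\Pi=W^{\star\top}W^\star$, and let $\cS=\{w\in\mathbb S^{d-1}:\Pi w=0\}$ be the equator. Set
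\[
F=\nabla H,\qquad A=\nabla^2H,\qquad \mu(w)=w\cdot F(w),\qquad g(w)=F(w)-\mu(w)w .
\]
The spherical Hessian is the form $A(w)-\mu(w)I$ on $w^\perp$, and $\Lambda(w)$ denotes its largest eigenvalue. For $w\in\cS$ we split the gradient as $g=\bar g+f$, where $f=\Pi F$ and $\bar g$ is tangent to $\cS$.

\subsection{Uniform estimates}

\begin{lemma}\label{lem:unif}
Let $b$ and $\psi$ be bounded functions, with $\psi$ Lipschitz. Put $\hat z=(1,z)\in\R^{d+1}$ and
\[
\mathcal A(w)=\frac1{\sqrt{nd}}\sum_i\Big(b(y_i)\psi(z_i\cdot w)\hat z_i\hat z_i^\top-\E\big[b(y)\psi(z\cdot w)\hat z\hat z^\top\big]\Big).
\]
If $\alpha\ge1$, then with high probability, for all $|w|,|w'|\le2$,
\[
\|\mathcal A(w)\|\le C,\qquad \|\mathcal A(w)-\mathcal A(w')\|\le C\big(|w-w'|^{1/2}+\alpha^{-1/2}\big).
\]
The constant depends only on $\|b\|_\infty$, $\|\psi\|_\infty$ and the Lipschitz constant of $\psi$.
\end{lemma}

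\begin{proof}
It suffices to bound the quadratic forms at each vector $e$ of a $1/4$-net of the unit sphere, with failure probability $Ce^{-4d}$ for each $e$. Let $q_i=(\hat z_i\cdot e)^2$ and $R=1+8\log\alpha$. Then $\E e^{(q_i-R)_+/8}\le1+C/\alpha$. Hence $\sum_i(q_i-R)_+\le Cd$, both in expectation and with the required probability. Replacing $q_i$ by $q_i\wedge R$ therefore changes $e^\top\mathcal A(w)e$ by at most $C\alpha^{-1/2}$, uniformly in $w$.

Call the truncated process $X(w)$. For $j\ge2$, the summands of an increment have $j$-th absolute moment at most $j!\,(C|w-w'|)^jR^{j-2}$. By Bernstein's inequality, with probability $1-2e^{-v}$,
\[
|X(w)-X(w')|\le C|w-w'|\big(\sqrt{v/d}+Rv/\sqrt{nd}\big).
\]
Take $2^{-j}$-nets of the ball for $j\ge1$. Apply this bound with $v=Cjd$ to all pairs at distance $O(2^{-j})$ in the nets of levels $j$ and $j+1$. Since $R/\sqrt\alpha\le C$, each such increment is at most $Cj2^{-j}$. Chaining gives $|X(w)-X(w')|\le C|w-w'|^{1/2}$. Bernstein's inequality also gives $|X(0)|\le C$.
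\end{proof}

\begin{lemma}\label{lem:pop}
If $\operatorname{dist}(w,\cS)\le1/4$, then $|\E F(w)|+\|\E A(w)\|\le C\sqrt\alpha\,|\Pi w|^{\ell-2}$.
\end{lemma}

\begin{proof}
We have $\E H(w)=\sqrt\alpha\,\E[y\,S(x\cdot W^\star w,r)]$, where $r=|w-\Pi w|\ge3/4$ and $S(t,r)=\E\sigma(t+ru)$. By Gaussian smoothing, all partial derivatives of $S$ of positive order are bounded in this range. Expand in $t$. The terms of degree less than $\ell$ vanish by Assumption \ref{as:target}, and the first two derivatives of the remainder are $O(|\Pi w|^{\ell-2})$.
\end{proof}

We apply Lemma \ref{lem:unif} with $(b,\psi)$ equal to $(y,\sigma')$, $(y,\sigma'')$, $(y^2,\sigma'^2)$ and $(y^2,\sigma''^2)$, and work on the resulting event. Consider points within distance $m_*\le1/4$ of $\cS$, where $\sqrt\alpha\,m_*^{\ell-2}\le1$. At such points,
\begin{equation}\label{eq:reg}
|F|+\|A\|\le C,\qquad \|A(w)-A(w')\|\le C\big(|w-w'|^{1/2}+\alpha^{-1/2}+\sqrt\alpha\,m_*^{\ell-2}\big).
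\end{equation}
The last term is absent on $\ker\Pi$. Since $H$ is $o(1)$ in probability at a fixed point of $\cS$, we may also assume that $|H|\le C$ on $\cS$.

Suppose now that $m_*\to0$ and $\sqrt\alpha\,m_*^{\ell-2}\to0$. Let $w\in\mathbb S^{d-1}$, $\bar w\in\cS$ and $\Delta=w-\bar w$, with $|\Delta|\le m_*$. Because $\Delta\cdot w=-\Delta\cdot\bar w=|\Delta|^2/2$,
\[
\Delta\cdot(g(w)-g(\bar w))=\Delta\cdot(F(w)-F(\bar w))-\tfrac12(\mu(w)+\mu(\bar w))|\Delta|^2 .
\]
The direction of $\Delta$ is within $o(1)$ of $\bar w^\perp$, so \eqref{eq:reg} gives
\begin{equation}\label{eq:contract}
\Delta\cdot(g(w)-\bar g(\bar w))\le(\Lambda(\bar w)+\oa)|\Delta|^2+|f(\bar w)|\,|\Delta| .
\end{equation}

\subsection{The landscape on the equator}

\begin{proposition}\label{prop:land}
Suppose that $\Theta\ne1$. There are $\varepsilon,c,\alpha_0>0$ such that, with high probability, every $w\in\cS$ with $|\bar g(w)|\le\varepsilon$ and $H(w)\ge-1/2$ satisfies $H(w)\ge1/2$ and
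\[
\Lambda(w)\le-c\quad\text{if }\Theta<1,\qquad\qquad\Lambda(w)\ge c\quad\text{if }\Theta>1 .
\]
\end{proposition}

We first study a fixed $w\in\cS$. Let $d'=d-k-1$ and $u_i=z_i\cdot w$. Let $X\in\R^{n\times k}$ have rows $x_i$, and let $Z\in\R^{n\times d'}$ contain the coordinates of the $z_i$ in the tangent space of $\cS$ at $w$. Then $Z$ is standard Gaussian, and $Z$, $(u_i)$ and $(X,y)$ are independent. Put
\[
a_i=\frac{y_i\sigma'(u_i)}{\sqrt{nd}},\qquad D=\operatorname{diag}\Big(\frac{y_i\sigma''(u_i)}{\sqrt{nd}}\Big),\qquad s=\mu(w)-\tr D .
\]
Then $\bar g=Z^\top a$, and the spherical Hessian is
\begin{equation}\label{eq:hess}
\begin{pmatrix}M-sI&Q\\Q^\top&N-sI\end{pmatrix},\qquad
\begin{aligned}M&=Z^\top DZ-(\tr D)I,\qquad Q=Z^\top DX,\\ N&=X^\top DX-(\tr D)I.\end{aligned}
\end{equation}
By Lemma \ref{lem:unif}, $s,M,N,Q$ are bounded on $\cS$ and have the modulus of continuity stated there. Here $M$ and $Q$ are viewed as operators on $\R^d$.

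Let $\varrho$ be the semicircle law of variance $\chi$, and let $\Psi(s)=\int\log|t-s|\,\varrho(dt)$. We use the classical formulas
\begin{equation}\label{eq:sc}
\Psi'(s)=\frac s{2\chi}\quad(|s|\le2\sqrt\chi),\qquad
\Psi\Big(t+\frac\chi t\Big)=\log t+\frac\chi{2t^2},\quad\Psi'\Big(t+\frac\chi t\Big)=\frac1t\quad(t\ge\sqrt\chi).
\end{equation}
In particular, $\int(1+\chi-t)^{-1}\varrho(dt)=1$, since $\chi<1$.

For $0<\iota<(1-\sqrt\chi)^2/2$, call $w$ \emph{$\iota$-regular} if
\begin{gather}
\Big|H-\frac s{1+\chi}\Big|\le\iota,\qquad\Big\|N-\frac{s(\beta-\chi)}{1+\chi}\Gamma\Big\|\le\iota,\label{eq:r1}\\
\lambda_{\max}(M)\le2\sqrt\chi+\iota,\qquad\big\|Q^\top(1+\chi-M)^{-1}Q-\chi(I+\Gamma)\big\|\le\iota .\label{eq:r2}
\end{gather}

\begin{lemma}\label{lem:point}
Fix $w\in\cS$ and a constant $C_0$.
\begin{enumerate}[label=(\roman*)]
\item For every Lipschitz function $\phi$ and every $\delta>0$, the event $|\frac1{d'}\tr\phi(M)-\int\phi\,d\varrho|>\delta$ is negligible.
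\item For every $\iota$ there is $c_1>0$ with the following property. Fix sufficiently small $\delta,r>0$. For $\alpha_0$ and $d$ large, and $|s_0|\le C_0$,
\[
\dP\big(|\bar g|\le r,\ |s-s_0|\le\delta\big)\le\exp\Big\{d\Big(\log r+\frac12-\frac{s_0^2}{2(1+\chi)}+C\delta\Big)\Big\}.
\]
If we also require that $\|Q\|\le C_0$ and that $w$ is not $\iota$-regular, the bound gains a factor $e^{-c_1d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We always have $\|D\|\le B^2/\sqrt{nd}$. By Bernstein's inequality, outside an event of probability $Ce^{-c\sqrt\alpha d}$, the following hold with errors at most $\alpha^{-1/4}$:
\begin{equation}\label{eq:typ}
d|a|^2\approx1,\qquad d\tr D^2\approx\chi,\qquad dX^\top D^2X\approx\chi(I+\Gamma),\qquad dX^\top Da\approx0 .
\end{equation}
The last relation uses $\E[y^2x]=0$. In Steps 1--3 we condition on $(u,X,y)$ satisfying \eqref{eq:typ}.

\emph{Step 1: the bulk of $M$.} Write $M=\sum_iD_{ii}(\zeta_i\zeta_i^\top-I)$, where $\zeta_i$ are the rows of $Z$. Expand $\E\frac1{d'}\tr M^j$ according to which indices coincide. A partition with a singleton contributes zero. By Wick's formula, a partition with block sizes $j_1,\dots,j_p$ has normalized trace moment $O(d^{j-p})$. Its total weight is $O(\prod_ln(nd)^{-j_l/2})$, so it contributes $O(\prod_l\alpha^{1-j_l/2})$. Only pairings survive as $\alpha\to\infty$. They give the moments of a GOE matrix, because $\zeta\zeta^\top-I$ has the GOE covariance. Thus the expected moments of $M$ equal those of $\varrho$ up to $\oa$, and hence so does $\E\frac1{d'}\tr\phi(M)$.

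The gradient of $Z\mapsto\frac1{d'}\tr\phi(M)$ has norm at most $C\|DZ\|_F/d$. This is at most $C/d$ on the convex set $\|Z\|_F^2\le2nd$, whose complement is negligible. Gaussian concentration proves (i).

\emph{Step 2: the edge of $M$.} Gordon's min--max theorem \cite{TOH}, applied to $\min_{|e|=1,v\in\mathcal K}\max_{|\lambda|\le1}\lambda\cdot(Ze-v)$, gives for closed $\mathcal K\subset\R^n$
\[
\dP(Ze\in\mathcal K\text{ for some unit }e)\le2\,\dP(\operatorname{dist}(G,\mathcal K)\le|G'|).
\]
Here $G\in\R^n$ and $G'\in\R^{d'}$ are independent standard Gaussian vectors. Take $\mathcal K=\{v:v^\top Dv-\tr D\ge2\sqrt\chi+\iota/2\}$. The event on the right implies
\[
(G^\top DG-\tr D)+2|DG||G'|+\|D\||G'|^2\ge2\sqrt\chi+\iota/2 .
\]
By \eqref{eq:typ} and Bernstein's inequality, the three terms are within $\iota/8$ of $0$, $2\sqrt\chi$ and $0$, except with probability $e^{-c(\iota)d}$. Hence $\dP(\lambda_{\max}(M)\ge2\sqrt\chi+\iota/2)\le2e^{-c(\iota)d}$.

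\emph{Step 3: decoupling from the gradient.} Bounding the density of $\bar g\sim\mathcal N(0,|a|^2I_{d'})$ by its maximum gives
\begin{equation}\label{eq:ball}
\dP(|\bar g|\le r)\le\exp\{d(\log r+1/2+\oa)\}.
\end{equation}
Let $P$ project $\R^n$ onto the span of $a$ and the columns of $DX$. Form $Z'$ by resampling $PZ$, and define $M'$ from $Z'$. Then $M'$ has the law of $M$ and is independent of $(\bar g,Q)$. Moreover,
\[
M-M'=(Z-Z')^\top PDZ+Z'^\top DP(Z-Z').
\]
The rank of $P$ is at most $k+1$. Outside a negligible event, $\|Z-Z'\|\le\alpha^{1/8}\sqrt d$ and $\|PDZ\|,\|PDZ'\|\le\alpha^{1/8}\sqrt d\,\|D\|$. In that case $\|M-M'\|\le C\alpha^{-1/4}$.

Next let $Q'=Q-\bar g\,a^\top DX/|a|^2$. The three variables $\bar g,Q',M'$ are independent, and $\|Q-Q'\|\le Cr$ when $|\bar g|\le r$. The rows of $Q'$ are independent Gaussian vectors with covariance $(\chi(I+\Gamma)+\oa)/d$. On the edge event of Step 2, the matrix $(1+\chi-M')^{-1}$ is bounded, and by (i) its normalized trace is arbitrarily close to $1$. By the Hanson--Wright inequality, $(M',Q')$ satisfies \eqref{eq:r2} with $\iota/2$, except with probability $e^{-c(\iota)d}$. Therefore \eqref{eq:ball} gains this factor if we also require $\|Q\|\le C_0$ and the failure of \eqref{eq:r2}.

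\emph{Step 4: the scalar variables.} The variables $s,H,N$ are $(nd)^{-1/2}$ times sums of independent copies of
\[
y(u\sigma'(u)-\sigma''(u)),\qquad y\sigma(u),\qquad y\sigma''(u)(xx^\top-I).
\]
These are sub-exponential, and they are centered because $\ell\ge4$. By Gaussian integration by parts, the first has variance $1+\chi$, and its covariances with the other two are $1$ and $(\beta-\chi)\Gamma$. Thus each entry $s'$ of the two differences in \eqref{eq:r1} is uncorrelated with $s$. For bounded $t_1,t_2$,
\[
\tfrac1d\log\E e^{d(t_1s+t_2s')}\le(1+\chi)t_1^2/2+Ct_2^2+C\alpha^{-1/2}.
\]
Chernoff's bound with $t_1=s_0/(1+\chi)$ and $t_2=0$ gives
\[
\dP(|s-s_0|\le\delta)\le\exp\Big\{-d\Big(\frac{s_0^2}{2(1+\chi)}-C\delta\Big)\Big\}.
\]
Taking $t_2=\pm c\iota$ gains a factor $e^{-c\iota^2d}$ when \eqref{eq:r1} fails. These events depend only on $(u,X,y)$, so their probabilities multiply with the conditional bounds of Step 3. Negligible events are absorbed because $r$ is fixed before $\alpha_0$.
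\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:land}]
Consider the even function
\[
\Sigma(s)=\Psi(s)+\frac12-\frac{s^2}{2(1+\chi)} .
\]
By \eqref{eq:sc}, it increases on $[0,2\sqrt\chi]$. At $s=t+\chi/t$ its derivative is $(1-t^2)/(t(1+\chi))$, and its value at $t=1$ is zero. Hence $\Sigma\le0$, with equality only at $\pm(1+\chi)$.

Fix a small $\iota$. Call $w\in\cS$ \emph{bad} if $|\bar g(w)|\le\varepsilon$, and either $\big||s|-(1+\chi)\big|>2\iota$ or $w$ is not $2\iota$-regular. We show that one bad point forces a set of nearly bad points whose volume is much larger than its expectation. The constants are chosen in the order $\iota,\delta,\lambda,r,\varepsilon=\delta r,\alpha_0$.

Choose $\lambda>0$ so that $\frac12\int\log((t-s)^2+\lambda^2)\varrho(dt)\le\Psi(s)+\delta$ for all $|s|\le C$. Apply Lemma \ref{lem:point}(i) on a fine net of $\cS$, of cardinality $e^{O(d)}$, and on a finite grid of values of $s$. By continuity, with high probability,
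\begin{equation}\label{eq:det}
\tfrac1{2d'}\log\det\big((M-sI)^2+\lambda^2I\big)\le\Psi(s)+3\delta\qquad\text{at every }w\in\cS .
\end{equation}

Let $w$ be bad. Consider the points $w_v=\sqrt{1-|v|^2}\,w+v$, where $v$ is tangent to $\cS$ and
\[
|(M-sI)v|^2+\lambda^2|v|^2\le r^2 .
\]
The map $v\mapsto w_v$ does not decrease volume. By \eqref{eq:det}, these points occupy a fraction at least $\exp\{d(\log r-\Psi(s)-4\delta)\}$ of $\cS$. Taylor's formula and \eqref{eq:reg} give
\[
|\bar g(w_v)|\le\varepsilon+r+C\big((r/\lambda)^{1/2}+\alpha^{-1/2}+\varepsilon\big)r/\lambda\le(1+2\delta)r .
\]
By continuity, $|s(w_v)-s(w)|\le\delta$. If $w$ is not $2\iota$-regular, then no $w_v$ is $\iota$-regular.

Now fix $s_0$ in a $\delta$-grid of $[-C,C]$. By Fubini's theorem, Lemma \ref{lem:point}(ii) bounds the expected volume of the points with the properties just listed. Markov's inequality then bounds the probability that \eqref{eq:reg} and \eqref{eq:det} hold and a bad point with $|s-s_0|\le\delta$ exists. The bound is $e^{d(\Sigma(s_0)+C\delta)}$ for the first kind of bad point, and $e^{d(\Sigma(s_0)-c_1+C\delta)}$ for the second. For the first kind, $s_0$ is at distance at least $\iota$ from $\pm(1+\chi)$. Both exponents are therefore negative when $\delta$ is small, and with high probability there is no bad point.

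Finally, let $|\bar g(w)|\le\varepsilon$ and $H(w)\ge-1/2$. By \eqref{eq:r1}, $s$ cannot be close to $-(1+\chi)$. So $s=1+\chi+O(\iota)$ and $H=1+O(\iota)$. The upper block of \eqref{eq:hess} is at most $-(1-\sqrt\chi)^2+O(\iota)$, and its Schur complement is
\[
N-sI+Q^\top(sI-M)^{-1}Q=(\beta-\chi)\Gamma-(1+\chi)I+\chi(I+\Gamma)+O(\iota)=\beta\Gamma-I+O(\iota).
\]
The block elimination and its inverse are bounded. Taking $\iota$ small in terms of $|\Theta-1|$ completes the proof.
\end{proof}

\section{Proof of the Main Results}

Apart from Theorem \ref{thm:flow}(iii), the arguments hold for general $k$, so they also prove Theorem \ref{thm:multi}.

Let $\bar z_i=z_i-\Pi z_i$. The \emph{reference trajectory} $\bar w_t$ runs the same dynamics on $(\bar z_i,y_i)$, with the same sampled indices, starting from the normalized projection of $w_0$ on $\ker\Pi$. It stays in $\cS$. With $\Delta_t=w_t-\bar w_t$, we have $m_t\le|\Delta_t|$ and $|\Delta_0|=O_{\dP}(d^{-1/2})$.

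Let $\mathcal G$ be generated by $w_0$, the sampled indices, the $(\bar z_i,y_i)$ and the unordered pairs $\{x_i,-x_i\}$. The reference trajectory is $\mathcal G$-measurable. By symmetry, the signs of the $x_i$ are independent and uniform given $\mathcal G$. Consequently,
\begin{equation}\label{eq:force}
f_t:=W^\star F(\bar w_t)=\frac1{\sqrt{nd}}\sum_iy_i\,\sigma'(\bar z_i\cdot\bar w_t)\,x_i
\end{equation}
is conditionally a Rademacher sum, and $|f_t|=|f(\bar w_t)|$.

We also use the following standard bounds, which hold with high probability for all $i$ and all unit vectors $e$:
\begin{equation}\label{eq:gauss}
\begin{gathered}
|z_i|^2=(1+o(1))d,\qquad|x_i|\le C\sqrt{\log d},\qquad\tfrac1n\textstyle\sum_i(z_i\cdot e)^2\le C,\\
\tfrac1n\textstyle\sum_i(z_i\cdot e)^4\le C(1+d/\alpha).
\end{gathered}
\end{equation}
The last one holds because an $n\times d$ Gaussian matrix has $\ell^2\to\ell^4$ norm $O(n^{1/4}+\sqrt d)$, by Chevet's inequality and Gaussian concentration.

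\subsection{Proof of Theorem \ref{thm:flow}}

Differentiating \eqref{eq:force} and using \eqref{eq:gauss}, we find
\[
\E[|f_0|^2\mid\mathcal G]\le C/d,\qquad\E[|\dot f_t|^2\mid\mathcal G]\le C|\bar g(\bar w_t)|^2(\log d)/d .
\]
Hence, for every $T\le\infty$,
\begin{equation}\label{eq:supf}
\E\Big[\sup_{t\le T}|f_t|\Bigm|\mathcal G\Big]\le C\sqrt{\frac{\log d}d}\Big(1+\int_0^T|\bar g(\bar w_t)|\,dt\Big).
\end{equation}

\emph{Part (i).} Since $H$ is analytic, the flow converges to a critical point $w_\infty$ by {\L}ojasiewicz's theorem. Also, $H(w_\infty)\ge H(w_0)=o_{\dP}(1)$.

For a $C^1$ diffeomorphism, almost no initial point converges to a fixed point where the differential has an eigenvalue of modulus greater than one \cite{LPPSJR}. Applied to the time-one map of the flow, this gives $\Lambda(w_\infty)\le0$ almost surely.

Choose a constant $m_*=m_*(\alpha)$ so that $m_*$ and $\sqrt\alpha\,m_*^{\ell-2}$ are small. Suppose that $w_\infty$ is within distance $m_*$ of some $\bar w\in\cS$. Then \eqref{eq:reg} gives $|\bar g(\bar w)|\le\varepsilon$ and $H(\bar w)\ge-1/2$. Proposition \ref{prop:land} gives $\Lambda(\bar w)\ge c$, and \eqref{eq:reg} gives $\Lambda(w_\infty)>0$. This is a contradiction, so $|\Pi w_\infty|\ge m_*/2$.

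\emph{Part (ii).} Along the reference flow, $H$ starts at $o_{\dP}(1)$ and increases at rate $|\bar g|^2$. Since $H$ is bounded, the total time spent with $|\bar g|>\varepsilon$ is at most $C/\varepsilon^2$. Proposition \ref{prop:land} applies at all other times, so
\begin{equation}\label{eq:int}
\int_{t_1}^{t_2}\Lambda(\bar w_t)\,dt\le C-c(t_2-t_1)\qquad(0\le t_1\le t_2).
\end{equation}
We have $\frac{d}{dt}|\bar g(\bar w_t)|\le\Lambda(\bar w_t)|\bar g(\bar w_t)|$, and therefore $|\bar g(\bar w_t)|\le Ce^{-ct}$. The reference path thus has bounded length with high probability. Its length is $\mathcal G$-measurable, so \eqref{eq:supf} gives $\sup_{t\ge0}|f_t|=O_{\dP}(\sqrt{(\log d)/d})$.

Take $m_*=(\log d)/\sqrt d$. The upper bound on $n$ gives $\sqrt\alpha\,m_*^{\ell-2}\to0$. Until $|\Delta_t|$ reaches $m_*$, inequality \eqref{eq:contract} yields
\[
\tfrac d{dt}|\Delta_t|\le(\Lambda(\bar w_t)+c/2)|\Delta_t|+|f_t| .
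\]
By \eqref{eq:int} and Gr\"onwall's inequality, $|\Delta_t|\le C(|\Delta_0|+\sup_t|f_t|)=o_{\dP}(m_*)$ up to that time. Hence, with high probability, $m_*$ is never reached.

\emph{Part (iii).} Write $w^\star$ for the row of $W^\star$, oriented so that $w^\star\cdot w_0>0$. With high probability, $m_0\ge1/(\sqrt d\log d)$. On the sphere, $\E H(w)=\sqrt\alpha\,P(w^\star\cdot w)$. By the Hermite expansion, $P'(m)\ge cm^{\ell-1}$ on a fixed interval $[0,c']$, with $c'\le1/2$.

By Lemma \ref{lem:unif}, $g-\E g$ is $C$-Lipschitz on the sphere. By \eqref{eq:supf}, with high probability $|f_t|\le(\log d)/\sqrt d$ for $t\le1$. Since $\E g=0$ on $\cS$,
\[
\tfrac d{dt}|\Delta_t|\le\sqrt\alpha P'(m_t)+C|\Delta_t|+|f_t|,\qquad
\dot m_t\ge\sqrt\alpha(1-m_t^2)P'(m_t)-C|\Delta_t|-|f_t| .
\]
Suppose that $t\le1$, $m_0\le m_t\le c'$ and $|\Delta_t|\le4m_t$. The lower bound on $n$ gives $\sqrt\alpha P'(m_t)\ge c\,m_t\log^3d$, which dominates both error terms. So $\dot m_t\ge\sqrt\alpha P'(m_t)/2$ and $\frac d{dt}|\Delta_t|\le4\dot m_t$. Since $|\Delta_0|\le2m_0$, the conditions persist until $m_t=c'$. This happens by time $C/(\sqrt\alpha\,m_0^{\ell-2})=o(1)$. \qed

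\subsection{Proof of Theorem \ref{thm:sgd}}

Put $m_-=(\log d)/\sqrt d$ and $m_*=d^{-1/2+\epsilon/(2\ell)}$, so that $\sqrt\alpha\,m_*^{\ell-2}\to0$. By \eqref{eq:force} and Hoeffding's inequality, with high probability $|f_t|\le C\sqrt{(\log d)/d}=o(m_-)$ for all $t\le d^K$. We stop the process if this bound fails. We condition on data satisfying the preceding estimates, and write $\E_t$ for the average over the index drawn at step $t$.

\emph{Step 1: one step of the coupling.} Drop the subscript $t$ and set
\[
\eta=\gamma/\sqrt\alpha,\qquad\nu=\gamma^2d\le K^2/d,\qquad\text{so that}\quad\nu=\gamma\sqrt{nd}\,\eta .
\]
For the drawn sample $(z,y)$, let $u=z\cdot w$, $\bar u=z\cdot\bar w$, $a=y\sigma'(u)$ and $\bar a=y\sigma'(\bar u)$. The unnormalized iterates are $U=w+\gamma a(z-uw)$ and $\bar U=\bar w+\gamma\bar a(\bar z-\bar u\bar w)$. Their difference is $\Delta+\zeta$, where
\begin{equation}\label{eq:zeta}
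\zeta=\gamma(a-\bar a)(z-uw)-\gamma\bar a(uw-\bar u\bar w)+\gamma\bar a\,\Pi z,\qquad\E_t\zeta=\eta\,(g(w)-\bar g(\bar w)).
\end{equation}
After normalization, $|\Delta^+|^2\le|\Delta+\zeta|^2/(|U||\bar U|)$.

Let $\varphi$ be a fixed smooth, positive, nonincreasing function, and define the potential $V=|\Delta|^2\varphi(H(\bar w))$. Then $V^+\le V\prod_{j=1}^3(1+Y_j)$, where
\[
Y_1=\frac{2\Delta\cdot\zeta+|\zeta|^2}{|\Delta|^2},\qquad Y_2=\frac1{|U||\bar U|}-1,\qquad Y_3=\frac{\varphi(H(\bar w^+))}{\varphi(H(\bar w))}-1 .
\]
We estimate these terms when $m_-\le|\Delta|\le m_*$. Put $e=\Delta/|\Delta|$, so that $e\cdot\bar w=o(1)$. For $w'$ on the segment $[\bar w,w]$, Lemma \ref{lem:unif} gives
\begin{equation}\label{eq:lln}
\E_t\,y^2\sigma'(z\cdot w')^2=1+\oa,\qquad\E_t\,y^2\sigma''(z\cdot w')^2(z\cdot e)^2\le\chi(1+\Gamma_+)+\oa .
\end{equation}

After division by $|\Delta|$, the three terms of $\zeta$ have norms at most
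\[
C\sqrt\nu\,|z\cdot e|,\qquad C\gamma(|z\cdot e|+|\bar u|),\qquad o(\sqrt\nu).
\]
The inner product of the first with $e$ is at most $C\gamma|z\cdot e|(|z\cdot e|+|u|)$ in absolute value. By \eqref{eq:gauss}, it follows that $|Y_1|\le C$ and $\E_tY_1^2\le\oa\,\nu$. By \eqref{eq:contract}, \eqref{eq:zeta} and \eqref{eq:lln},
\[
\E_tY_1\le2\eta\Lambda(\bar w)+\nu\chi(1+\Gamma_+)+\oa(\eta+\nu).
\]
Next, $|U|^2=1+\gamma^2a^2(|z|^2-u^2)$, and similarly for $\bar U$. Hence $|Y_2|\le C\nu$ and $\E_tY_2=-\nu(1+\oa)$.

Finally, let $h=H(\bar w^+)-H(\bar w)$ and $A_*=\sup_{\cS}\|A\|$. By Taylor's formula,
\[
\Big|h-\frac{\gamma\bar a\,\bar g\cdot z}{|\bar U|}-\mu\Big(\frac1{|\bar U|}-1\Big)\Big|\le(A_*+\oa)\gamma^2\bar a^2|z|^2,
\]
where $\bar g$ and $\mu$ are evaluated at $\bar w$. Therefore
\begin{equation}\label{eq:h}
|h|\le C\sqrt\nu,\qquad\E_th^2\le C\nu/d,\qquad\E_th\ge\eta|\bar g|^2-\nu\big(\mu/2+A_*+\oa\big).
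\end{equation}
Write $L=-(\varphi'/\varphi)(H(\bar w))\ge0$, so that $\E_tY_3=-L\,\E_th+o(\nu)$. We have shown that each $Y_j$ is bounded, that $\E_tY_j^2\le\oa\,\nu$, and that
\begin{equation}\label{eq:drift}
\sum_j\E_tY_j\le\eta\big(2\Lambda-L|\bar g|^2\big)-\nu\big(1-\chi(1+\Gamma_+)-L\mu/2-LA_*\big)+\oa(\eta+\nu).
\end{equation}

\emph{Step 2: choice of the potential.} We make the right side of \eqref{eq:drift} at most $-c(\eta+\nu)$. In cases (a) and (c) we assume for now that $H(\bar w)\ge-1/2$.

In case (a), take $\varphi(H)=e^{-LH}$ with $L$ a large constant. Proposition \ref{prop:land} gives $2\Lambda-L|\bar g|^2\le-c$. Since $\nu\le T_0\eta$, it suffices to take $T_0$ small.

In case (b), take $\varphi=1$. Since $\Lambda\le C$ and $\eta\le\nu/T_1$, it suffices to take $T_1$ large.

In case (c), we first show that $A_*$ is small. For fixed $w\in\cS$ and a unit vector $e$, the variable $y\sigma''(z\cdot w)(z\cdot e)^2$ is centered. By Cauchy--Schwarz, its $j$-th absolute moment is at most $\sqrt\chi\,C^jj!$ for $j\ge2$. Apply Bernstein's inequality on a $\chi$-net in $w$ and a $1/4$-net in $e$, and extend by Lemma \ref{lem:unif}. With high probability, $A_*\le C\chi^{1/5}+\oa$, where $C$ depends only on $B$.

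Let $v=(I-\Pi)F(\bar w_0)$. As $\bar w_0$ is independent of the data, $|v|=1+o_{\dP}(1)$, and both $v\cdot\bar w_0$ and $H(\bar w_0)$ are $o_{\dP}(1)$. Integrating along great circles of $\cS$ gives $(I-\Pi)F(w)\approx v$ and $H(w)\approx v\cdot w$. Hence
\[
\mu\approx H,\qquad|\bar g|^2\approx1-H^2,\qquad\Lambda\approx-H,
\]
all with errors $O(A_*)+o(1)$. Take $\varphi(H)=(1+H)^{-2}$, so that $L=2/(1+H)$. Since $1+\Gamma_+\le B^2$, the right side of \eqref{eq:drift} is
\[
-2\eta-\frac\nu{1+H}+\big(O(A_*+B^2\chi)+\oa\big)(\eta+\nu).
\]
This is at most $-c(\eta+\nu)$ when $\chi\le\chi_0(B)$.

\emph{Step 3: the energy stays above $-1/2$.} In cases (a) and (c), \eqref{eq:h} gives $\E_th\ge c\nu$ whenever $H(\bar w)\in[-1/2,-1/4]$. In case (a), this is because Proposition \ref{prop:land} forces $|\bar g|>\varepsilon$ there, and $T_0$ is small. In case (c), it is because $\mu\approx H$.

With $\theta=d^{1/3}$, the bounds \eqref{eq:h} then give $\E_te^{-\theta h}\le1$ in this region. The energy starts at $o_{\dP}(1)$ and has increments $o(1)$. By optional stopping, each excursion below $-1/4$ reaches $-1/2$ with probability at most $e^{-\theta/5}$. There are at most $d^K$ excursions, so with high probability none does. We stop the process if one does.

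\emph{Step 4: conclusion.} Fix an integer $p\ge2\ell(K+1)/\epsilon$. When $m_-\le|\Delta|\le m_*$ and $\alpha_0$ is large,
\[
\E_t\prod_j(1+Y_j)^p\le1+p\sum_j\E_tY_j+C_p\sum_j\E_tY_j^2\le1 .
\]
Thus $V^p$ is a supermartingale in this range. With high probability $|\Delta_0|<m_-$, and by \eqref{eq:zeta} each excursion above $m_-$ starts below $Cm_-$. The factor $\varphi(H)$ is bounded above and below. By optional stopping, an excursion reaches $m_*$ with probability at most $(Cm_-/m_*)^{2p}\le d^{-K-1}$. A union bound over at most $d^K$ excursions finishes the proof. \qed

\section{Additional proofs}

\subsection{Proof of Corollary \ref{cor:sep}}

Fix an even $\ell\ge K+3$ and $\epsilon=1/4$. Let $\alpha_0$ be the constant of Theorem \ref{thm:sgd} for targets with $|y|\le2$, $\Theta\le1/2$ and $\Gamma\le0$.

Choose a small $\delta>0$ and a large integer $J$. Divide $[0,\infty)$ into intervals of length $1/J$. In each of them, select a subinterval of relative Gaussian mass $1/2+\delta$ if the interval lies in $[0,1]$, and $1/2$ otherwise. By the Hobby--Rice theorem \cite{HR}, finitely many integrable functions on an interval are always orthogonal to some $\pm1$-valued step function. On each selected subinterval, let $h$ be such a function, orthogonal in Gaussian measure to all polynomials of degree less than $\ell$. Set $h=0$ elsewhere, extend it evenly, and let $h^\star=h/\sqrt{\E h^2}$.

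Assumption \ref{as:target} holds with $|y|\le\sqrt2$. As $J\to\infty$, the indicators of $\{h=0\}$ and $\{h=\pm1\}$ converge weakly in Gaussian $L^2$ to
\[
\tfrac12-\delta\mathbf 1_{|x|\le1}\qquad\text{and}\qquad\tfrac14+\tfrac\delta2\mathbf 1_{|x|\le1}.
\]
For large $J$ we therefore have $-C\delta\le\Gamma<0$. The polynomial generative exponent is $2$, and $\Theta\le1/2$ for small $\delta$. Theorem \ref{thm:sgd} now covers $\alpha_0d\le n\le d^K$.

It remains to treat $n<\alpha_0d$. By rotation invariance we may draw the teacher $w^\star$ uniformly. Let $\mathcal L_w$ be the likelihood ratio of the dataset with teacher $w$, relative to the law in which labels are independent of inputs. Under the latter law, with $q=w\cdot w'$,
\[
\E[\mathcal L_w\mathcal L_{w'}]=\Big(1+\sum_{j\ge2}\lambda_jq^j\Big)^n,\qquad
\lambda_j=\sum_{v\in\{-1,0,1\}}\frac{\E[\mathbf 1_{h=v}\He_j]^2}{j!\,\dP(h=v)} .
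\]
The odd coefficients vanish, and $\sum_{j\ge2}\lambda_j=2$. By weak convergence, $\sum_{2\le j\le j_0}\lambda_j\le C\delta^2$ for each fixed $j_0$ and large $J$.

Define $q_0<1$ by $(1-q_0^2)^{-1/4}=3^{\alpha_0}$. Choose $j_0$, $\delta$ and then $J$ so that $\sum_j\lambda_jq^j\le q^2/(4\alpha_0)$ for $|q|\le q_0$. Then $\E[\mathcal L_w\mathcal L_{w'}]\le(1-q^2)^{-d/4}$ for all $|q|<1$. For any unit estimator $\hat w$ and any integer $p$, Cauchy--Schwarz gives
\[
\E(w^\star\cdot\hat w)^{2p}\le\Big(\E\big\|\E_w[\mathcal L_w\,w^{\otimes2p}]\big\|^2\Big)^{1/2}
\le\Big(\E_{w,w'}\big[q^{2p}(1-q^2)^{-d/4}\big]\Big)^{1/2}\le C_pd^{-p/2}.
\]
In the last step we used that $q$ has density proportional to $(1-q^2)^{(d-3)/2}$. Each iterate thus has overlap above $d^{-1/5}$ with probability at most $C_pd^{-p/10}$. Take $p>10K$ and apply a union bound. \qed

\subsection{Computations for standard activations}\label{app:act}

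Before normalization, $\chi=\E\sigma''^2/\E\sigma'^2$ and $\beta=\E[\sigma'^2(u^2-1)]/(2\E\sigma'^2)$.

For softplus and sigmoid, with any bias, $|\sigma''|<\sigma'$ pointwise, so $\chi<1$. For $\mathrm{softplus}(\cdot+b)$ with $b\ge0$, one can take $B=2$, and $\chi\to0$ as $b\to\infty$.

For tanh, $\chi$ is the mean of $4\tanh^2u$ under the weight $\operatorname{sech}^4(u)e^{-u^2/2}$. Without the Gaussian factor this mean is $4/5$. That factor decreases in $|u|$, so $\chi\le4/5$. For tanh and sigmoid, $\sigma'^2$ is even and strictly decreasing in $|u|$, which gives $-1/2<\beta<0$.

For GELU, $\sigma(u)=u\Phi(u)$, where $\Phi$ is the Gaussian distribution function. Direct integration gives
\[
\E\sigma'^2=\frac{2+\pi\sqrt3}{3\pi\sqrt3},\qquad\E\sigma''^2=\frac3{2\pi\sqrt3},\qquad\E[u\sigma'\sigma'']=\frac1{3\pi\sqrt3}.
\]
Hence $\beta=1/(2+\pi\sqrt3)$ and $\chi=9\beta/2\approx0.60$.

\end{document}
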